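# A SHORT PROOF OF THE EXCESS RISK BOUND FOR PRIVATE OVERPARAMETERIZED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns DP-FTRL with a general noise covariance matrix for over-parameterized linear regression. We give a short proof of the main utility theorem of *Private Overparameterized Linear Regression Without Suffering in High Dimensions* [PO]. The risk bound follows from one telescoping sum and one scalar linear recursion. It needs no operators on matrices, no separate bias and variance processes, and no information on how the privacy noise is correlated over time. The bound has explicit constants, and it improves one of the two privacy terms by a factor of $N$, up to a logarithm. We also close a gap in the analysis of adaptive clipping, where the iterates depend on the data that set the clipping level.

## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) limits what a trained model reveals about any one example. For gradient methods, its worst-case cost grows with the number of parameters (Bassily et al., 2014). The usual guarantees therefore say little about models with far more parameters than examples.

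Linear regression is the basic test case. From $N$ independent examples $(x_t,y_t)\in\mathbb R^d\times\mathbb R$, one seeks a private estimate with small excess risk $L(w)-L(w^*)$, where
$$L(w)=\tfrac12\,\mathbb E(\langle w,x\rangle-y)^2 .$$
The main theorem of [PO], its Theorem 4.2, bounds this risk for a variant of DP-FTRL (Kairouz et al., 2021) in terms of the data spectrum instead of $d$.

The proof in [PO] rewrites the algorithm as SGD driven by increments of the privacy noise. These increments are correlated with the iterates. The proof expands the correlations through products of random matrices and then studies a covariance recursion under fourth-moment operators. It also imports four lemmas from earlier work on SGD. We ask:

**Can the same bound be obtained from the size of the noise in each prefix sum alone?**

It can. DP-FTRL perturbs prefix sums of gradients, and it outputs a rescaled prefix sum of iterates. If one works with sums throughout, the correlations never enter.

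**Contributions.**

- We prove the risk bound with two elementary lemmas, B.3 and B.4. The first bounds the average gradient variance, and the second converts it into a risk bound. Both hold for any centered adapted perturbation with bounded covariance.
- The result implies [PO, Theorem 4.2] term by term, for every noise covariance and every cutoff $k$. Section 4 lists the points at which the printed statement needs an interpretation or a correction.
- We give a complete proof that no gradient is clipped, with high probability. In [PO], Bernstein's inequality is applied to the estimating data at an iterate that depends on those same data. Appendix B.5 justifies this step. Appendices B.1–B.3 replace all the rest of the original utility proof.

**Notation.** We write $\|a\|_A^2=a^\top Aa$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The data covariance $H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and coordinates refer to its eigenbasis. The subscripts $0{:}k$ and $k{:}\infty$ restrict a matrix to the first $k$ coordinates and to the others. The matrix $H_{0:k}^{-1}$ is a pseudo-inverse. The sub-Gaussian norm is $\|Y\|_{\rm sg}=\inf\{s>0:\mathbb Ee^{Y^2/s^2}\le2\}$. Throughout, $N\ge2$ and $\bar k=\lceil\log_2N\rceil+1$.

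### 1.1 ADDITIONAL RELATED WORK

The non-private part of the bound is due to Zou et al. (2021), who use operators on matrices. Meterez et al. (2025) simplify that proof by following only the diagonals of the bias and variance covariances. Wan & Fang (2026, Appendix A.3) use martingale orthogonality and a scalar convolution inequality. Zhao et al. (2026) sharpen the bounds for tail averaging. None of these analyses includes privacy noise. Our Lemma B.3 adapts the telescoping of squared distances found, for example, in Meterez et al. Our Lemma B.4 uses the martingale decomposition of Polyak & Juditsky (1992).

On the private side, Kairouz et al. (2021) already bound regret through the errors in the prefix sums. Subtracting the noise to form a virtual iterate is a known device (Mania et al., 2017), which Koloskova et al. (2023) apply to correlated noise. Choquette-Choo et al. (2024) use Fourier analysis to obtain effective-dimension bounds for regression with Toeplitz noise. Ding et al. (2024) study tree aggregation for ReLU regression, and Belay et al. (2026) combine correlated noise with public clipping schedules. We know of no other proof of [PO, Theorem 4.2].

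Comparison with an unclipped process is standard (Varshney et al., 2022). The residual estimator comes from Liu et al. (2023). In Appendix B.5 we count the possible histories of a running maximum, an idea taken from the Ladder of Blum & Hardt (2015).

## 2 PROBLEM SETTING AND PRELIMINARIES

Let $y=\langle w^*,x\rangle+\zeta$, with $\zeta$ independent of $x$. We use Assumptions 2.1 and 2.3 of [PO].

**Assumption 2.1.** The feature $x$ has mean zero and covariance $H\ne0$, and $\|\langle a,x\rangle\|_{\rm sg}\le\sigma_z\|a\|_H$ for all $a$.

**Assumption 2.2.** The noise $\zeta$ has mean zero and variance $\sigma_\zeta^2$, and $\|\zeta\|_{\rm sg}\le K\sigma_\zeta$.

Thus $L(w)-L(w^*)=\frac12\|w-w^*\|_H^2$. Jensen's inequality gives $\sigma_z^2\ge1/\log2>7/5$. The inequality $e^u\ge1+u^2/2$ for $u\ge0$ gives
$$\mathbb E\langle a,x\rangle^4\le\kappa\|a\|_H^4,\qquad \kappa:=2\sigma_z^4. \tag{2.1}$$
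Let $\mathcal R$ be the Euclidean space of random variables $f=\langle a,x\rangle+b\zeta$, with $\|f\|^2=\mathbb Ef^2$. It contains every residual $\langle w,x\rangle-y$. By the triangle and Cauchy–Schwarz inequalities,
$$\|f\|_{\rm sg}\le K_0\|f\|\quad(f\in\mathcal R),\qquad K_0:=\sqrt{\sigma_z^2+K^2}. \tag{2.2}$$

## 3 PRIVATE OVER-PARAMETERIZED LINEAR REGRESSION

We recall the algorithm of [PO], with the FTRL step solved explicitly. The matrix $\Sigma\succ0$ is fixed; if it is built from independent public data, we condition on those data. The algorithm also has $m$ estimating examples, drawn independently from the training distribution.

---

**Algorithm 1: DP-FTRL-$\Sigma$.** Set $w_0=0$. For $t=0,\dots,N-1$:

1. Compute $l_t=\text{RESIDUALEST}(w_t)$. Set $\psi_t=Cl_t$ and $\Psi_{t+1}=\max_{s\le t}\psi_s$.
2. Let $\hat g_t$ be the gradient $(\langle w_t,x_t\rangle-y_t)x_t$, scaled down if necessary so that $\|\hat g_t\|_{\Sigma^{-1}}\le\psi_t$.
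3. Draw $Z_{t+1}\sim\mathcal N(0,\Sigma)$ and set $w_{t+1}=w_0-\eta\sum_{s\le t}\hat g_s-\eta\nu_{t+1}$.

Output $\bar w_N=\frac1N\sum_{t<N}w_t$.

---

Here the tree aggregation noise is
$$\nu_0=0,\qquad\nu_t=\tau\sum_{s\in\mathcal K(t)}\Psi_sZ_s, \tag{3.1}$$
for fixed sets with $t\in\mathcal K(t)\subseteq\{1,\dots,t\}$ and $|\mathcal K(t)|\le\bar k$. Appendix A describes the tree and both options of RESIDUALEST. We put $\psi_{\max}=\max_t\psi_t$.

For a privacy budget $(\epsilon,\delta)$ with $\delta<1$, [PO] sets
$$\tau^2=\frac{4\bar k(\log(1/\delta)+\epsilon)}{\epsilon^2},\qquad\tilde\epsilon=\frac{\epsilon}{\sqrt{8N\log(2/\delta)}},\qquad\tilde\delta=\frac\delta{2N}.$$
We do not revisit the privacy analysis. Our bound holds for every $\tau>0$.

## 4 MAIN RESULTS

For $k\ge0$, put $e_0=w_0-w^*$ and
$$P=I_{0:k}+N\eta H_{k:\infty},\qquad Q=H_{0:k}^{-1}+N^2\eta^2H_{k:\infty},$$
$$\Lambda=\frac kN+N\eta^2\sum_{i>k}\lambda_i^2,\qquad\omega=\bar k\tau^2\,\mathbb E\psi_{\max}^2 .$$
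Let $\mathcal E$ be the event that Algorithm 1 clips no gradient.

**Theorem 4.1** (Utility guarantee for general $\Sigma$). Suppose that Assumptions 2.1 and 2.2 hold, that RESIDUALEST is as in Appendix A, and that
$$\eta\le\frac1{4\sigma_z^4\operatorname{tr}H},\qquad C\ge2\sigma_zK_0\sqrt{\operatorname{tr}(\Sigma^{-1}H)}\,\log(2N),\qquad m\ge\frac{c\log^2(N/\tilde\delta)}{\tilde\epsilon}.$$
Here $c$ is a large constant depending only on $K_0$ and the estimator's constant $\beta_1$. Then $\mathbb P(\mathcal E)\ge1-1/N$, and for every $k$,
$$\begin{aligned}\mathbb E\big[(L(\bar w_N)-L(w^*))\mathbf 1_{\mathcal E}\big]\le{}&\frac{\|e_0\|_Q^2}{N^2\eta^2}+\frac{4\sigma_z^4\|e_0\|_P^2}{N\eta}\Lambda+2\sigma_\zeta^2\Lambda\\&+4\sigma_z^4\omega\eta^2\langle H,\Sigma\rangle\Lambda+\frac{\omega\langle Q,\Sigma\rangle}{N^2}.\end{aligned}\tag{4.1}$$

**Corollary 4.2** ([PO, Theorem 4.2]). Keep the assumptions, the estimator and $m$ as above. Take
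$$\eta\le\frac1{16(1+\sigma_z^4)\operatorname{tr}(H)\log_2N},\qquad C=6\sigma_z\sqrt{(1+\sigma_z^2)\operatorname{tr}(\Sigma^{-1}H)}\,\log N\cdot\max\{1,K/2\}.$$
Then $\mathbb P(\mathcal E)\ge1-1/N$, and for every $k\ge1$,
$$\mathbb E[L(\bar w_N)\mid\mathcal E]-L(w^*)\le8\bar k\,(\mathrm{err}_{\rm bias}+\mathrm{err}_{\rm variance}),$$
where
$$\mathrm{err}_{\rm bias}=\frac{\|e_0\|^2_{H_{0:k}^{-1}}}{N^2\eta^2}+\|e_0\|_{H_{k:\infty}}^2+\frac{\sigma_z^4\|e_0\|_P^2}{N\eta(1-\sigma_z^4\eta\operatorname{tr}H)}\Lambda,$$
$$\mathrm{err}_{\rm variance}=\sigma_\zeta^2\sigma_z^4\Big(1+\eta\sum_{i\le k}\lambda_i+N\eta^2\sum_{i\ge k}\lambda_i^2\Big)\Lambda+\tau^2\sigma_z^4\eta\langle P,\bar G_p\rangle\Lambda+\frac{\tau^2\langle Q,\bar G_p\rangle}N,$$
and $\bar G_p=\eta\sigma_z^4\operatorname{tr}(H\Sigma)P+(\mathbb E[\psi_{\max}^2+\psi_{\max}^4]+1)\Sigma$.

The factor $8\bar k$ is absorbed by the symbol $\lesssim$ of [PO], which hides polylogarithmic factors. Compared with this corollary, (4.1) has $N^2$ in place of $N$ in the last term and has no fourth moment of $\psi_{\max}$.

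**Relation to the printed statement.** Three points need comment. Appendix A records the conventions for the estimator.

1. The printed theorem bounds an expectation "with probability at least $1-1/N$". Its proof works on the event $\mathcal E$, and we make that conditioning explicit.
2. The printed formula $\psi_{\max}=C\max_tl_t^2$ is a misprint. Appendix B.3.1 of [PO] uses $\psi_{\max}^2=C^2\max_tl_t^2$, as we do.
3. For $K\le2$, which includes Gaussian label noise, our $C$ is the printed one. Lemma B.2 of [PO] tacitly takes $K=1$, and some dependence on $K$ is necessary for $\mathbb P(\mathcal E)\ge1-1/N$. To see this, let $d=\Sigma=1$, $x=\pm1$ and $w^*=0$. Let $\zeta=\pm N^{1/4}$ with total probability $N^{-1/2}$, and $\zeta=0$ otherwise. For large $N$ and $m$, the printed $C$ clips the first gradient with probability of order $N^{-1/2}$.

### 4.1 CONSEQUENCES FOR THE IDENTITY NOISE COVARIANCE MATRIX

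**Corollary 4.3.** In Theorem 4.1, let $\Sigma=I$ and $\|e_0\|_2\le B$. Put $D=\sum_i\min\{1,N\eta\lambda_i\}$. Then
$$\mathbb E\big[(L(\bar w_N)-L(w^*))\mathbf 1_{\mathcal E}\big]\le\frac{2B^2}{N\eta}+\frac{2(\sigma_\zeta^2+\omega\eta)D}N .$$

To state rates at a constant privacy budget, [PO] treats the residual estimates as constants, so that $\omega=\widetilde{\mathcal O}(1)$. Table 1 is conditional on the same convention. Under it, isotropic noise already matches the non-private rates quoted in [PO].

Table 1: Excess risk when $\omega=\widetilde{\mathcal O}(1)$. The last row uses $\eta\asymp N^{-1/(1+r)}$ and $\eta=\widetilde\Theta(1)$, respectively.

| Bound | $\lambda_i=i^{-r}$, $r>1$ | $\lambda_i=e^{-i}$ |
|---|---|---|
| [PO], $\Sigma=I$ | $\widetilde{\mathcal O}(N^{-\frac r{1+2r}})$ | $\widetilde{\mathcal O}(N^{-1/2})$ |
| [PO], designed $\Sigma$ | $\widetilde{\mathcal O}(N^{-(\frac r{3+r}\wedge\frac{2r}{1+3r})})$ | $\widetilde{\mathcal O}(N^{-2/3})$ |
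| Corollary 4.3, $\Sigma=I$ | $\widetilde{\mathcal O}(N^{-\frac r{1+r}})$ | $\widetilde{\mathcal O}(N^{-1})$ |

## 5 CONCLUSION AND FUTURE WORK

The risk of averaged DP-FTRL on least squares is controlled by the covariance of each prefix-sum error separately. This gives a shorter proof and a smaller bound. Like the bound of [PO], ours contains a moment of the largest clipping level. Bounding that moment in terms of the problem parameters is left for future work.

## REFERENCES

[PO] Anonymous. Private overparameterized linear regression without suffering in high dimensions. Manuscript.

R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

M. A. Belay, B. E. Arfeto, H.-Y. Lin, E. Rosnes. Differentially private learning with correlated-noise mechanisms and dynamic clipping. arXiv:2612.24363, 2026.

A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

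C. A. Choquette-Choo et al. Correlated noise provably beats independent noise for differentially private learning. ICLR, 2024.

M. Ding et al. Revisiting differentially private ReLU regression. NeurIPS, 2024.

C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.

V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. arXiv:1711.03908, 2017.

A. Koloskova et al. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. NeurIPS, 2023.

B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

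C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.

X. Liu, P. Jain, W. Kong, S. Oh, A. S. Suggala. Near optimal private and robust linear regression. arXiv:2301.13273, 2023.

H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.

A. Meterez et al. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.

P. Varshney, A. Thakurta, P. Jain. (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686, 2022.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Wan, C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

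Q. Zhao, X. Li, Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.

D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

## A ADDITIONAL ALGORITHMS

Put $M=N/\tilde\delta$, so that $M\ge2N^2\ge8$. The estimating data are split into $n$ equal blocks, which are reused at every iteration.

---

**Algorithm 2: RESIDUALEST$(w)$.** Let $\bar r_j(w)$ be the mean of $(\langle w,x\rangle-y)^2$ over block $j$.

**Option 1 (public data).** Take $n=1$ and return $l=\sqrt{2\bar r_1(w)}$.

**Option 2 (private data).** Take $n=\lceil\beta_1\log(M)/\tilde\epsilon\rceil$, with a large constant $\beta_1\ge120$.

1. Place the values $\bar r_j(w)$ in the bins $\{0\}$ and $[2^i,2^{i+1})$, $i\in\mathbb Z$.
2. Score each nonempty bin by its fraction of the values plus independent Laplace noise of scale $2/(\tilde\epsilon n)$.
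3. Set scores below $2\log(1/\tilde\delta)/(\tilde\epsilon n)+1/n$ to zero.
4. Return $l=\sqrt{2b}$, where $b$ is the right endpoint of a nonempty bin with the highest score.

---

Option 2 is the histogram of Karwa & Vadhan (2017) that the proofs in [PO] invoke. The pseudocode in [PO] prints the threshold test in reverse, which would discard the heavy bins.

We use the estimator in the range $n\tilde\delta\le1$ and $\tilde\epsilon\le1$. The first condition says that $Nn\le M$, and [PO] imposes it in the proof of its Lemma B.3. The second allows every budget $\epsilon\le\sqrt{8N\log(2/\delta)}$. Some bound on $\tilde\epsilon$ is implicit in [PO], since otherwise its hypothesis on $m$ would allow $m=1$.

**Tree aggregation.** The binary expansion of $t$ splits $(0,t]$ into at most $\bar k$ dyadic intervals. Let $\mathcal K(t)$ be the set of their right endpoints. An endpoint $s$ determines its interval, whose length is the largest power of two dividing $s$. The tree adds the noise $\tau\Psi_sZ_s$ to that node once, when its last gradient arrives. Summing over the nodes gives (3.1).

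## B PROOFS

### B.1 THE UNCLIPPED PROCESS

Draw all $Nn$ Laplace variables in advance. Let $\mathcal F_t$ be generated by these variables, the estimating data, the examples $(x_s,y_s)_{s<t}$, and $Z_1,\dots,Z_t$. Then $(x_t,y_t)$ is independent of $\mathcal F_t$. For any adapted sequence $(\nu_t)$ with $\nu_0=0$, define
$$v_t=w_0-\eta\sum_{s<t}g_s-\eta\nu_t,\qquad g_t=(\langle v_t,x_t\rangle-y_t)x_t,\qquad e_t=v_t-w^*. \tag{B.1}$$
Call the sequence **$G$-bounded** if $\mathbb E\nu_t=0$ and $\mathbb E\nu_t\nu_t^\top\preceq G$ for all $t<N$.

Unless stated otherwise, $\nu_t$ is the noise (3.1) from the actual run of Algorithm 1. If no gradient is clipped before iteration $t$, then $w_s=v_s$ for all $s\le t$, by induction.

The scale $\Psi_s\le\psi_{\max}$ is $\mathcal F_{s-1}$-measurable, and $Z_s$ is independent of $\mathcal F_{s-1}$. If $\omega<\infty$, the terms $\Psi_sZ_s$ are therefore square-integrable martingale differences. Hence **the noise (3.1) is $\omega\Sigma$-bounded**.

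### B.2 UPPER BOUNDS ON THE STOCHASTIC GRADIENT

Put $\rho_t=\|e_t\|_H^2+\sigma_\zeta^2$. Call block $j$ *accurate at time $t$* if $\rho_t/2\le\bar r_j(v_t)\le2\rho_t$. Both lemmas in this subsection assume the conditions of Theorem 4.1.

**Lemma B.1.** For each $t<N$, with probability at least $1-4M^{-2}$, at least $9n/10$ blocks are accurate at time $t$.

If $v_t$ were independent of the estimating data, this would follow directly from Bernstein's inequality. Appendix B.5 gives a proof that allows for the dependence.

**Lemma B.2.** $\mathbb P(\mathcal E)\ge1-1/N$.

*Proof.* With $0/0=0$, let
$$Y_1=\frac{\|x_t\|_{\Sigma^{-1}}^2}{\sigma_z^2\operatorname{tr}(\Sigma^{-1}H)},\qquad Y_2=\frac{(\langle v_t,x_t\rangle-y_t)^2}{K_0^2\rho_t}.$$
Writing $\Sigma^{-1}=\sum_ia_ia_i^\top$ shows that $Y_1$ is a convex combination of the variables $\langle a_i,x_t\rangle^2/(\sigma_z^2\|a_i\|_H^2)$. So $\mathbb Ee^{Y_1}\le2$. Also $\mathbb Ee^{Y_2}\le2$, by (2.2) given $\mathcal F_t$. Hence $\mathbb Ee^{\sqrt{Y_1Y_2}}\le\mathbb Ee^{(Y_1+Y_2)/2}\le2$. By Markov's inequality at level $2\log(2N)$ and a union bound, with probability at least $1-1/(2N)$,
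$$\|g_t\|_{\Sigma^{-1}}\le C\sqrt{\rho_t}\qquad\text{for all }t<N. \tag{B.2}$$

There are at most $M$ Laplace variables. Each exceeds $1/20$ in absolute value with probability $e^{-\tilde\epsilon n/40}\le M^{-3}$. Assume that none does, that (B.2) holds, and that the conclusion of Lemma B.1 holds for all $t$. This fails with probability at most $1/(2N)+(4N+1)M^{-2}\le1/N$.

Suppose that no gradient is clipped before iteration $t$, so that $w_t=v_t$. We claim that $l_t^2\ge\rho_t$. For Option 1 this is immediate.

For Option 2, the accurate blocks occupy at most three bins. One of these has score at least $3/10-1/20=1/4$, which exceeds the threshold, since the threshold is at most $3/\beta_1$. A bin with no accurate block has score at most $1/10+1/20$. So the selected bin contains an accurate block, and its right endpoint is at least $\rho_t/2$. This proves the claim.

By (B.2), gradient $t$ is not clipped either. Induction completes the proof. ∎

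### B.3 LEARNING GUARANTEES

In the next two lemmas, $(\nu_t)$ is any $G$-bounded sequence and $\kappa\eta\operatorname{tr}H\le1/2$. In particular, $\eta\lambda_1\le1$.

The noise $\zeta_t$ is centered and independent of $x_t$, so Cauchy–Schwarz and (2.1) give
$$\mathbb E[g_t\mid\mathcal F_t]=He_t,\qquad\mathbb E[\langle a,g_t\rangle^2\mid\mathcal F_t]\le(\kappa\|e_t\|_H^2+\sigma_\zeta^2)\|a\|_H^2 .$$
All second moments are finite, by induction. Summing over $t$ gives
$$\sum_{t<N}\mathbb Eg_tg_t^\top\preceq NS\,H,\qquad S:=\sigma_\zeta^2+\frac\kappa N\sum_{t<N}\mathbb E\|e_t\|_H^2 . \tag{B.3}$$
The scalar $S$ is the only quantity that we need to track.

**Lemma B.3.** $\displaystyle S\le2\sigma_\zeta^2+2\kappa\Big(\frac{\|e_0\|_P^2}{N\eta}+\eta^2\langle H,G\rangle\Big).$

*Proof.* We treat the tail of the initial error as part of the perturbation. Write $e_t=u_t+p_t$, where
$$u_t=I_{0:k}e_0-\eta\sum_{s<t}g_s,\qquad p_t=I_{k:\infty}e_0-\eta\nu_t .$$
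Expanding $\|p_t\|_H^2=\|e_t-u_t\|_H^2$ gives $2\langle u_t,He_t\rangle\ge\|e_t\|_H^2-\|p_t\|_H^2$. Since $u_t$ is $\mathcal F_t$-measurable and $u_{t+1}=u_t-\eta g_t$,
$$\mathbb E\|u_{t+1}\|_2^2\le\mathbb E\|u_t\|_2^2-\eta\,\mathbb E\|e_t\|_H^2+\eta\,\mathbb E\|p_t\|_H^2+\eta^2\,\mathbb E\|g_t\|_2^2 .$$
Here $\mathbb E\|p_t\|_H^2\le\|e_0\|_{H_{k:\infty}}^2+\eta^2\langle H,G\rangle$. Sum over $t<N$, use the trace of (B.3), and multiply by $\kappa/(N\eta)$:
$$S-\sigma_\zeta^2\le\kappa\Big(\frac{\|e_0\|_{I_{0:k}}^2}{N\eta}+\|e_0\|_{H_{k:\infty}}^2+\eta^2\langle H,G\rangle\Big)+\kappa\eta\operatorname{tr}(H)\,S .$$
The last term is at most $S/2$. ∎

**Lemma B.4.** The average $\bar v_N=\frac1N\sum_{t<N}v_t$ satisfies
$$\mathbb EL(\bar v_N)-L(w^*)\le\frac{\|e_0\|_Q^2}{N^2\eta^2}+\frac{\langle Q,G\rangle}{N^2}+S\Lambda .$$

*Proof.* Let $U_t=\sum_{s<t}e_s$ and $\xi_s=g_s-He_s$. Adding $U_t-w^*$ to the first equation in (B.1) gives
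$$U_{t+1}=(I-\eta H)U_t+r_t,\qquad r_t:=(e_0-\eta\nu_t)-\eta\sum_{s<t}\xi_s .$$
The $\xi_s$ are martingale differences with $\mathbb E\xi_s\xi_s^\top\preceq\mathbb Eg_sg_s^\top$. By (B.3) and $(a+b)^2\le2a^2+2b^2$,
$$\mathbb Er_{t,i}^2\le2A_{ii},\qquad A:=e_0e_0^\top+\eta^2G+N\eta^2S\,H .$$
In coordinate $i$, the recursion has the solution $U_{N,i}=\sum_{t<N}(1-\eta\lambda_i)^{N-1-t}r_{t,i}$. The weights are nonnegative and sum to at most $q_i=\min\{N,1/(\eta\lambda_i)\}$. The triangle inequality in $L^2$ gives $\mathbb EU_{N,i}^2\le2q_i^2A_{ii}$, however the $r_t$ are correlated. Since $\eta^2\lambda_iq_i^2\le Q_{ii}$,
$$\mathbb EL(\bar v_N)-L(w^*)=\frac1{2N^2}\sum_i\lambda_i\,\mathbb EU_{N,i}^2\le\frac{\langle Q,A\rangle}{N^2\eta^2}.$$
Now expand $A$ and use $\langle Q,H\rangle\le N\Lambda$. ∎

*Proof of Theorem 4.1.* Lemma B.2 bounds $\mathbb P(\mathcal E)$. For (4.1), we may assume $\omega<\infty$. On $\mathcal E$ we have $\bar w_N=\bar v_N$, and excess risk is nonnegative. So the left side of (4.1) is at most $\mathbb EL(\bar v_N)-L(w^*)$. Substitute Lemma B.3 into Lemma B.4, with $G=\omega\Sigma$ and $\kappa=2\sigma_z^4$. ∎

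### B.4 PROOFS FOR COROLLARIES

*Proof of Corollary 4.2.* The step size is admissible in Theorem 4.1. So is $C$, because $\log(2N)\le2\log N$ and, as $\sigma_z^2>7/5$,
$$K_0\le\max\{1,K/2\}\sqrt{\sigma_z^2+4}\le\tfrac32\max\{1,K/2\}\sqrt{1+\sigma_z^2}.$$
We have $\sigma_z\ge1$, $\eta H\preceq P$ and $\omega\Sigma\preceq\bar k\tau^2\bar G_p$. Hence the first two terms of (4.1) total at most $4\,\mathrm{err}_{\rm bias}$, and the other three total at most $4\bar k\,\mathrm{err}_{\rm variance}$. Divide by $\mathbb P(\mathcal E)\ge1/2$. ∎

*Proof of Corollary 4.3.* Let $k$ be the number of eigenvalues $\lambda_i\ge1/(N\eta)$. Then $P\preceq I$, $Q\preceq N\eta P$ and $\operatorname{tr}P=D$. Also $\Lambda\le D/N\le\eta\operatorname{tr}H\le1/(4\sigma_z^4)$. So each of the first two terms of (4.1) is at most $B^2/(N\eta)$. The third is at most $2\sigma_\zeta^2D/N$, and each of the last two is at most $\omega\eta D/N$. ∎

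### B.5 PROOF OF LEMMA B.1

The iterate $v_t$ depends on the estimating data only through the nondecreasing sequence $(\Psi_s)$. We discard the very small scales and take a union bound over the histories of the others.

#### B.5.1 Discarding the small scales

Fix $t<N$, and let $f=\langle v_t,x\rangle-y\in\mathcal R$. Write $\|\cdot\|_{(j)}$ for the root mean square over block $j$. Then $\|f\|^2=\rho_t$ and $\|f\|_{(j)}^2=\bar r_j(v_t)$. The recursion (B.1) is affine in the noise, so
$$f=f_0+\sum_{s=1}^t\Psi_sf_s .$$
Here $f_0$ is the residual at time $t$ when $\nu\equiv0$. For $s\ge1$, $f_s$ is the residual at time $t$ when $w^*=0$, $\zeta=0$ and $\nu_u=\tau Z_s\mathbf 1\{s\in\mathcal K(u)\}$. The family $(f_0,\dots,f_t)$ is independent of the estimating data.

Put $\theta^2=\eta^2\tau^2\langle H,\Sigma\rangle$. For $s\ge1$, Lemma B.3 with $G=\tau^2\Sigma$ gives $\mathbb E\|f_s\|_{(j)}^2=\mathbb E\|f_s\|^2\le2N\theta^2$. Hence
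$$F:=\sum_{s=1}^t\Big(\|f_s\|+\sum_j\|f_s\|_{(j)}\Big)$$
has mean at most $N(n+1)\sqrt{2N}\,\theta\le M^2\theta$. So $F\le M^4\theta$ except with probability $M^{-2}$.

Next, let $Y$ be a Gaussian vector with any mean, whose covariance has eigenvalues $\mu_i$ with sum $T>0$. For $a>0$,
$$\mathbb P(\|Y\|_2^2\le a^2T)\le\sqrt e\;\mathbb Ee^{-\|Y\|_2^2/(2a^2T)}\le\sqrt e\prod_i\Big(1+\frac{\mu_i}{a^2T}\Big)^{-1/2}\le2a .$$
Given everything before $Z_t$ is drawn, $H^{1/2}e_t$ is Gaussian with $T=\Psi_t^2\theta^2$. Therefore $\|f\|\ge M^{-2}\Psi_t\theta$ except with probability $2M^{-2}$. This is trivial if $\Psi_t=0$; we set $\Psi_0=0$.

Call $s\ge1$ *retained* if $\Psi_s>M^{-8}\Psi_t$, and let $f'=f_0+\sum_{s\text{ retained}}\Psi_sf_s$. On the two events above, the norm of $f-f'$ and each of its block norms are at most
$$M^{-8}\Psi_tF\le M^{-2}\|f\|\le\|f\|/64 .$$
Call block $j$ *faithful to $h$* if $\big|\|h\|_{(j)}^2-\|h\|^2\big|\le\|h\|^2/4$. By the triangle inequality, a block faithful to $f'$ has $0.8\|f\|\le\|f\|_{(j)}\le1.2\|f\|$, so it is accurate. It remains to prove the following.

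**Claim.** Except with probability $M^{-2}$, at least $9n/10$ blocks are faithful to $f'$.

#### B.5.2 Private estimating data

Put $c_s=\Psi_s/\Psi_t$ for retained $s$, and $c_s=0$ otherwise. In Option 2, each $l_s^2$ is zero or a power of two. So $(c_s)$ is nondecreasing, with at most $J=\lceil16\log_2M\rceil$ possible nonzero values. It is determined by how often each value occurs, which leaves at most $N^J$ possibilities. Thus $f'$ lies in one of at most $N^J$ subspaces $\operatorname{span}\{f_0,\sum_sc_sf_s\}$. This family of subspaces is independent of the estimating data.

Fix one such subspace and an orthonormal basis, which has at most two elements. Bernstein's inequality (Vershynin, 2018, Section 2.8) and (2.2) give the following: for unit vectors $h,h'\in\mathcal R$, the mean of $hh'$ over a block is within $1/8$ of $\mathbb Ehh'$, except with probability $2e^{-c_0m/n}$. Here $c_0>0$ depends only on $K_0$.

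Apply this to the at most three products of basis elements. A block is then faithful to the whole subspace except with probability $6e^{-c_0m/n}$. The blocks are independent, so the Claim fails with probability at most
$$N^J\,2^n\big(6e^{-c_0m/n}\big)^{n/10}\le N^J3^ne^{-c_0m/10}\le M^{-2}.$$
The last step holds for large $c$, since $J\log N+n=O(\log^2(M)/\tilde\epsilon)$. ∎

#### B.5.3 Public estimating data

In Option 1 the scales vary continuously, so we must also control a rounding error. This subsection is needed only for that option.

Let $X:\mathcal R\to\mathbb R^m$ be evaluation on the estimating data, divided by $\sqrt m$. For an integer $p\ge1$ and a fixed $\Gamma\succeq0$, put $\Delta(\Gamma)=\operatorname{tr}\Gamma+p\|\Gamma\|$, where $\|\Gamma\|$ is the operator norm. We use three standard tail bounds.

- **(F1)** Except with probability $2e^{-p}$, every $h=\Gamma^{1/2}a$ with $\|a\|\le1$ satisfies $\big|\|Xh\|_2-\|h\|\big|\le c_1\sqrt{\Delta(\Gamma)/m}$. Here $c_1\ge1$ depends only on $K_0$ (Liaw et al., 2017, applied to an ellipsoid).
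- **(F2)** If $\mathbb Ee^{\langle a,Y\rangle}\le e^{\langle a,\Gamma a\rangle/2}$ for all $a$, then $\|Y\|^2\le3\Delta(\Gamma)$ except with probability $e^{-p}$ (Hsu et al., 2012).
- **(F3)** If $Y\sim\mathcal N(0,\Gamma)$ and $p\|\Gamma\|\le\operatorname{tr}\Gamma$, then $\|Y\|^2\ge\frac12\operatorname{tr}\Gamma$ except with probability $e^{-p/16}$ (Laurent & Massart, 2000, Lemma 1).

Define $\alpha$ and $\gamma$ by $c_1\sqrt{3\alpha}=1/20$ and $\gamma\sqrt{48/\alpha}=1/100$. Take $p=\lfloor\alpha m\rfloor$, which is at least $\alpha m/2$ for large $c$. Condition on the training data. Then $f_0$ is fixed, and $f_1,\dots,f_t$ are independent centered Gaussians, with $f_s$ linear in $Z_s$.

Let $s_0$ be the first retained index. For $s\ge s_0$, round $\Psi_s/\Psi_{s_0}\in[1,M^8)$ down to a power $c_s$ of $1+\gamma$. As before, there are at most $N^{J'}$ patterns $(s_0,c)$, where $J'=\lceil8\log M/\log(1+\gamma)\rceil$.

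Fix a pattern. Let $\chi_s=\Psi_s/\Psi_{s_0}-c_s$ if this is defined and lies in $[0,\gamma c_s]$, and let $\chi_s=0$ otherwise. When the pattern occurs,
$$f'=f_0+\Psi_{s_0}(h+R),\qquad h=\sum_{s=s_0}^tc_sf_s,\qquad R=\sum_{s=s_0}^t\chi_sf_s .$$
For the pattern with no retained index, take $h=R=0$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the covariance eigenvalues, padded with zeros, of the projection of $h$ onto $f_0^\perp$. Define $W$ to project onto $f_0^\perp$ and then shrink each eigendirection with $\mu_i>\mu_p$ by the factor $\sqrt{\mu_p/\mu_i}$. Then $\|W\|\le1$, $Wf_0=0$ and $\operatorname{rank}(I-W)\le p$. The covariance $\Gamma$ of $Wh$ has eigenvalues $\min\{\mu_i,\mu_p\}$. So $T:=\operatorname{tr}\Gamma\ge p\|\Gamma\|$ and $\Delta(\Gamma)\le2T$.

Except with probability $7e^{-p/16}$, the following four statements hold.

1. By (F3), $\|Wh\|^2\ge T/2$.
2. The space $V=\operatorname{range}(I-W)+\operatorname{span}\{h\}$ contains $f_0$, has dimension at most $p+1$, and is independent of $X$. By (F1) for the projection onto $V$, the map $X$ changes norms on $V$ by a relative error of at most $1/20$.
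3. By (F1), $\|X\Gamma^{1/2}\|\le\sqrt{T/p}+c_1\sqrt{2T/m}\le2\sqrt{T/p}$. Hence the $m\times m$ matrix $X\Gamma X^\top$ has $\Delta(X\Gamma X^\top)\le4(m+p)T/p\le16T/\alpha$.
4. Given the estimating data, $\chi_s$ is a function of $Z_1,\dots,Z_{s-1}$ bounded by $\gamma c_s$. Successive conditioning gives $\mathbb Ee^{\langle a,WR\rangle}\le e^{\gamma^2\langle a,\Gamma a\rangle/2}$. By (F2) and statement 3, both $\|WR\|$ and $\|XWR\|_2$ are at most $\gamma\sqrt{48T/\alpha}=\sqrt T/100$.

Suppose that the pattern occurs. Statements 1 and 4 give
$$\|f'\|\ge\|Wf'\|=\Psi_{s_0}\|Wh+WR\|\ge\Psi_{s_0}\sqrt T/2 .$$
So the remainder $r=\Psi_{s_0}WR$ satisfies $\|r\|,\|Xr\|_2\le\|f'\|/50$. Since $f'-r\in V$, statement 2 gives
$$\big|\|Xf'\|_2-\|f'\|\big|\le\Big(\frac1{20}\cdot\frac{51}{50}+\frac2{50}\Big)\|f'\|\le\frac{\|f'\|}{10}.$$
The single block is therefore faithful to $f'$. A union bound over the patterns gives failure probability at most $7N^{J'}e^{-p/16}\le M^{-2}$, because $m\ge c\log^2M$. This proves the Claim and Lemma B.1. ∎
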